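\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convergence of Quantized Riemannian Gradient Tracking without a Stability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the $\mathcal{O}(1/(\alpha K))$ rate stated by Chen et al.\ for Quantized Riemannian Gradient Tracking (Q-RGT), where $\alpha$ is the step size and $K$ is the number of iterations. The original proof builds a linear system for the network errors, shows that it is stable, and inverts it. We omit this stage. The consensus error and the quantization noise are both bounded by the total squared movement of the agents, and the descent inequality already contains a negative term that pays for this movement. The proof covers a range of step sizes at least four times as large and allows the agents to start from different points. It uses the hypotheses of the original argument, which we state in full. We also show that the Lipschitz hypothesis on the quantized gradient cannot be dropped, and that our assumptions can be met on every smooth compact submanifold.
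\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation and learning tasks ask a network of agents to agree on a matrix with a geometric constraint, such as an orthonormal basis of a principal subspace. Gradient tracking \cite{xu15,next,diging,quli} suits these tasks because it reaches stationarity with a constant step size even when the agents hold different data.

Given a compact submanifold $\M\subset\mathbb{R}^{d\times r}$ and a smooth, possibly non-convex function $f_i$ for each of $n$ agents, the problem is
\begin{equation}
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\cdots=x_n\in\M .
\label{problem}
\end{equation}
Ref.~\cite{qrgt} proposed Q-RGT, which applies gradient tracking to a quantized Riemannian gradient $\Gamma$ and uses no retraction. Its main result \cite[Theorem~2]{qrgt} is that the average iterate satisfies
\begin{equation}
\min_{0\le k\le K}\|\E[\Gamma(\bar x_k)]\|^2=\mathcal{O}\Big(\frac1{\alpha K}\Big)
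\label{rate}
\end{equation}
whenever
\begin{equation}
\alpha<\min\Big\{\frac1{8L},\ \frac{(1-\sigma)^2}{16L},\ \frac1{16L}\sqrt{\frac{n(1-\sigma)^3}{2L^2+1}}\Big\}.
\label{oldstep}
\end{equation}
Here $L$ is a Lipschitz constant and $\sigma$ is the mixing rate of the network, written $L_m$ and $\sigma_2$ in \cite{qrgt}.

Most of that proof is spent on a feedback loop: disagreement moves the agents, movement changes their gradients, and changing gradients create disagreement. Other analyses of exact decentralized methods also resolve this loop before they use descent (Table~\ref{summary}). Can the rate be proved without doing so? We show that it can. Our contributions are the following.

\begin{enumerate}
\item We prove (\ref{rate}) under the single condition $\alpha\le(1-\sigma)^2/(4L)$. The whole proof consists of Lemma~\ref{consensus} (the triangle inequality), Lemma~\ref{error} (the bias--variance identity) and Theorem~\ref{main} (a telescoping sum). The step-size condition is used only in the last of these.
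\item We account for the variance of the quantizer. The proof in \cite{qrgt} loses it when it replaces $\E\|\Gamma(\bar x)\|^2$ by $\|\grad f(\bar x)\|^2$. We observe that the Lipschitz hypothesis of \cite{qrgt} already controls the variance.
\item Separately from the proof, we examine its hypotheses. Unbiasedness and bounded variance alone do not give the rate, whereas quantizing gradient differences meets our assumptions.
\end{enumerate}

\begin{table}[t]
\caption{How the feedback among network errors is resolved.}
\label{summary}
\centering
\begin{tabular}{ll}
\hline
Analysis & Device \\
\hline
Aug-DGM \cite{xu15,xu18} & Solving coupled $\ell_2$ inequalities \\
DIGing \cite{diging} & Small-gain theorem \\
Gradient tracking \cite{koloskova} & Contraction over blocks of iterations \\
Unified analysis \cite{suda} & Transformed joint error \\
RF-EXTRA \cite{rfextra} & Contraction in an equivalent norm \\
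DRFGT \cite{sun}, Q-RGT \cite{qrgt} & Stability of a $2\times2$ linear system \\
\hline
This paper & No separate step \\
\hline
\end{tabular}
\end{table}

\section{Related Works}

\subsection{Analyses of Gradient Tracking}

The closest technique is that of Refs.~\cite{xu15,xu18}, which measure error sequences in an $\ell_2$ norm over time. We borrow this idea. There, coupled inequalities for the two disagreements are first solved, under a step-size restriction, in terms of the average direction. Ref.~\cite{diging} closes a similar cycle with the small-gain theorem for strongly convex problems, and our Lemma~\ref{consensus} is an $\ell_2$ version of two links in that cycle. Refs.~\cite{koloskova,suda} obtain a sharper dependence on the spectrum of the network by longer arguments. More recently, Ref.~\cite{onestep} treated time-varying networks with a one-step Lyapunov function. We do not pursue these refinements.

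\subsection{Retraction-Free Decentralized Optimization}

Ref.~\cite{landing} introduced the landing field, in which an attraction toward the manifold replaces the retraction. Ref.~\cite{sun} combined it with gradient tracking, and the linear-system argument of \cite{qrgt} follows that work. Ref.~\cite{rfextra} proved an $\mathcal{O}(1/K)$ rate for a retraction-free form of EXTRA. The extension of the objective in Section~\ref{met} is an instance of constraint dissolving \cite{dissolve}.

\subsection{Inexact and Quantized Gradients}

Charging an error to the squared length of the steps is a familiar idea. It appears in primal--dual methods \cite{proxpda}, variance reduction \cite{page} and error feedback \cite{ef21}, and we use the descent inequality in the form found in \cite{page,ef21}. Our step is to charge both errors of Q-RGT to the movement of all the agents, rather than that of their average, which makes a stability analysis unnecessary. The quantization of differences in Section~\ref{met} comes from \cite{diana,ef21}.

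\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Frobenius norm and $f=\frac1n\sum_i f_i$. For a stack $\bu=(u_1,\dots,u_n)$ of $d\times r$ matrices, let
\[
\bar u=\frac1n\sum_i u_i,\quad \tilde\bu=(u_i-\bar u)_{i},\quad \|\bu\|_n^2=\frac1n\sum_i\|u_i\|^2 .
\]
The average and the deviation from it are orthogonal, so
\begin{equation}
\|\bu\|_n^2=\|\bar u\|^2+\|\tilde\bu\|_n^2 .
\label{pyth}
\end{equation}

\subsection{Consensus over Networks}

\begin{assumption}
\label{network}
(Connectivity) The mixing matrix $W$ is symmetric and doubly stochastic, with second largest singular value $\sigma<1$.
\end{assumption}

For $t\ge1$ communication rounds per iteration, put $\bW=W^t\otimes I_d$. This operator preserves averages, and $\|\bW\tilde\bu\|_n\le\sigma\|\tilde\bu\|_n$.

\subsection{Riemannian Gradients}

At $x\in\M$, the Riemannian gradient $\grad f_i(x)$ is the projection of $\nabla f_i(x)$ onto the tangent space $T_x\M$. The iterates $x_{i,k}$ of Q-RGT leave $\M$, so the method evaluates an extension of this field. We denote the extension by $g_i$ and put $g=\frac1n\sum_i g_i$. Ref.~\cite{qrgt} keeps the symbol $\grad f$ for $g$ and works in a quantized region $\M^\Omega=\{x:\dist(x,\M)\le\Omega\}$.

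\subsection{Lipschitz Assumption}

\begin{assumption}
\label{smooth}
(Smoothness) The points $x_{i,k}$ and $\bar x_k$ lie in a set on which $f\ge f_*$ and each $g_i$ is $L$-Lipschitz. For $x=\bar x_k$ and $y=\bar x_{k+1}$,
\begin{equation}
f(y)\le f(x)+\langle g(x),y-x\rangle+\frac L2\|y-x\|^2 .
\label{upper}
\end{equation}
\end{assumption}

This is the setting of \cite{qrgt}. There the set is $\M^\Omega$, on which $L_m$ is defined and in which the iterates are taken to lie. The Lipschitz bound on $g_i$ follows by taking expectations in the Lipschitz bound imposed on $\Gamma$ after \cite[Eq.~(23)]{qrgt}. Inequality (\ref{upper}) is the first step in the proof of \cite[Lemma~3]{qrgt}.

Euclidean smoothness implies (\ref{upper}) for pairs of points on $\M$, but not for all pairs in $\M^\Omega$. For instance, it fails on the unit circle for $f=\frac12\|\cdot\|^2$, $x\in\M$ and $y=(1+\tau)x$ with small $\tau>0$. We therefore list it as a hypothesis. The statement of \cite[Theorem~2]{qrgt} supposes instead that \cite[Lemma~3]{qrgt} holds, and Proposition~\ref{literal} covers that wording as well.

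\section{Quantized Riemannian Gradient Tracking}

\subsection{The Algorithm}

Let $\Gamma_{i,k}$ be the quantized value of $g_i(x_{i,k})$, and let $\bG_k$ be the stack of these values. From a deterministic $\bx_0$ and the usual initialization $\bs_0=\bG_0$, Q-RGT iterates
\begin{equation}
\begin{aligned}
\bx_{k+1}&=\bW\bx_k-\alpha\bs_k,\\
\bs_{k+1}&=\bW\bs_k+\bG_{k+1}-\bG_k .
\end{aligned}
\label{alg}
\end{equation}
Averaging gives $\bar s_k=\bar\Gamma_k$ by induction, and hence
\begin{equation}
\bar x_{k+1}=\bar x_k-\alpha\bar\Gamma_k .
\label{mean}
\end{equation}
Let $\mathcal F_k$ be the history generated by $\bG_0,\dots,\bG_{k-1}$. It determines $\bx_k$.

\begin{assumption}
\label{quant}
(Quantizer) Each $\bG_k$ is square integrable, and:

(a) $\E[\Gamma_{i,k}\mid\mathcal F_k]=g_i(x_{i,k})$ for all $i$ and $k$;

(b) for every $K\ge0$,
\[
\sum_{k=0}^K\E\|\bG_{k+1}-\bG_k\|_n^2\le L^2\sum_{k=0}^K\E\|\bx_{k+1}-\bx_k\|_n^2 .
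\]
\end{assumption}

Part (a) is the unbiasedness in \cite[Assumption~3]{qrgt}. Part (b) is a weaker form of the hypothesis $L_\Gamma\le L_m$ of \cite{qrgt}, which the proof of \cite[Lemma~2]{qrgt} applies at every step as $\|\bG_{k+1}-\bG_k\|\le L_m\|\bx_{k+1}-\bx_k\|$. We do not need independence between agents.

\subsection{Technical Lemmas}

Fix $K\ge0$. We measure the movement of the agents, the movement of their average, and their disagreement by
\begin{gather*}
X^2=\sum_{k=0}^K\E\|\bx_{k+1}-\bx_k\|_n^2,\\
Y^2=\sum_{k=0}^K\E\|\bar x_{k+1}-\bar x_k\|^2,\qquad
D^2=\sum_{k=0}^{K+1}\E\|\tilde\bx_k\|_n^2 .
\end{gather*}
The gradient and the error in its estimate are measured by
\[
G^2=\sum_{k=0}^K\E\|g(\bar x_k)\|^2,\qquad
T^2=\sum_{k=0}^K\E\|\bar\Gamma_k-g(\bar x_k)\|^2 .
\]
Each of $X,Y,D,G,T$ is the $L^2$ norm of a finite random sequence, so the triangle inequality applies. In particular, (\ref{pyth}) with $\bu=\bx_{k+1}-\bx_k$ gives
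\begin{equation}
Y^2\le X^2\le Y^2+4D^2 .
\label{XY}
\end{equation}
We also use the following constants, which do not depend on $K$:
\begin{gather*}
\nu^2=\E\|\bar\Gamma_0-\E\bar\Gamma_0\|^2,\qquad \zeta^2=\E\|\tilde\bs_0\|_n^2,\\
\Delta=f(\bar x_0)-f_*,\qquad \kappa=\frac{\alpha L}{(1-\sigma)^2},\\
\epsilon=\frac{\|\tilde\bx_0\|_n}{1-\sigma}+\frac{\alpha\zeta}{(1-\sigma)^2}.
\end{gather*}
The next two lemmas hold for every $\alpha>0$, and neither uses (\ref{upper}).

\begin{lemma}
\label{consensus}
Under Assumptions~\ref{network} and~\ref{quant}, $D\le\epsilon+\kappa X$.
\end{lemma}
\begin{proof}
Subtracting averages in (\ref{alg}) gives
\[
\tilde\bx_{k+1}=\bW\tilde\bx_k-\alpha\tilde\bs_k,\qquad
\tilde\bs_{k+1}=\bW\tilde\bs_k+\tilde\bG_{k+1}-\tilde\bG_k .
\]
Let $S^2=\sum_{k=0}^{K+1}\E\|\tilde\bs_k\|_n^2$. Split off the term $k=0$ of each sequence and apply the triangle inequality. By (\ref{pyth}) and Assumption~\ref{quant}(b),
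\[
D\le\|\tilde\bx_0\|_n+\sigma D+\alpha S,\qquad S\le\zeta+\sigma S+LX .
\]
The second inequality says $S\le(\zeta+LX)/(1-\sigma)$. Insert this in the first.
\end{proof}

\begin{lemma}
\label{error}
Under Assumptions~\ref{smooth} and~\ref{quant},
\[
T^2\le\nu^2+L^2X^2+L^2D^2 .
\]
\end{lemma}
\begin{proof}
Put $m_k=\E[\bar\Gamma_k\mid\mathcal F_k]=\frac1n\sum_i g_i(x_{i,k})$. Every square-integrable, $\mathcal F_k$-measurable $z$ satisfies
\[
\E\|\bar\Gamma_k-z\|^2=\E\|\bar\Gamma_k-m_k\|^2+\E\|m_k-z\|^2 .
\]
For $k\ge1$, the choice $z=\bar\Gamma_{k-1}$ shows that the variance $\E\|\bar\Gamma_k-m_k\|^2$ is at most $\E\|\bG_k-\bG_{k-1}\|_n^2$. So the variances for $0\le k\le K$ sum to at most $\nu^2+L^2X^2$. Now choose $z=g(\bar x_k)$, for which $\|m_k-z\|\le L\|\tilde\bx_k\|_n$, and sum over $k$.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}
\label{main}
Let Assumptions~\ref{network}--\ref{quant} hold and let $0<\alpha\le(1-\sigma)^2/(4L)$. Then, for every $K\ge0$,
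\begin{equation}
G^2+4L^2X^2\le B:=\frac{2\Delta}{\alpha}+\nu^2+98L^2\epsilon^2 .
\label{bound}
\end{equation}
Consequently,
\begin{equation}
\min_{0\le k\le K}\E\|g(\bar x_k)\|^2\le\frac{B}{K+1}=\mathcal{O}\Big(\frac1{\alpha K}\Big),
\label{minrate}
\end{equation}
with an implied constant independent of $\alpha$ and $K$.
\end{theorem}
\begin{proof}
By (\ref{upper}), (\ref{mean}) and $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$,
\begin{multline*}
\|g(\bar x_k)\|^2+\frac{1-\alpha L}{\alpha^2}\|\bar x_{k+1}-\bar x_k\|^2\\
\le\frac2\alpha\big(f(\bar x_k)-f(\bar x_{k+1})\big)+\|\bar\Gamma_k-g(\bar x_k)\|^2 .
\end{multline*}
Since $\alpha L\le\kappa\le\frac14$, we have $(1-\alpha L)/\alpha^2\ge12L^2$. Summing over $k$ and taking expectations gives
\[
G^2+12L^2Y^2\le\frac{2\Delta}\alpha+T^2 .
\]
Use (\ref{XY}) on the left and Lemma~\ref{error} on the right:
\[
G^2+11L^2X^2\le\frac{2\Delta}\alpha+\nu^2+49L^2D^2 .
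\]
Lemma~\ref{consensus} gives $D^2\le2\epsilon^2+X^2/8$, and $49/8\le7$. This proves (\ref{bound}). Finally, $\alpha B$ is bounded uniformly in $\alpha$, because $\alpha\le1/(4L)$ and $\epsilon\le\|\tilde\bx_0\|_n/(1-\sigma)+\zeta/(4L)$.
\end{proof}

Every step size in (\ref{oldstep}) is admissible, and (\ref{rate}) follows for either meaning of its expectation. If it is the total expectation, then $\|\E[\Gamma(\bar x_k)]\|^2=\|\E g(\bar x_k)\|^2\le\E\|g(\bar x_k)\|^2$. If it averages only over the quantizer at the given point, as in the proofs of \cite{qrgt}, then $\E[\Gamma(\bar x_k)]=g(\bar x_k)$. In that case the minimum in (\ref{rate}) is at most $Z/(K+1)$, where $Z=\sum_{k\ge0}\|g(\bar x_k)\|^2$ has $\E Z\le B$. The rate then holds both in mean and almost surely.

The explicit constants can also be compared. For the common starting point used in \cite{qrgt}, we have $B\le2\Delta/\alpha+25\kappa\zeta^2+\nu^2$. The corresponding expression at the end of the proof in \cite{qrgt} is at least $4\Delta/\alpha+64\kappa\zeta^2$ in expectation, once its $f^*$ is read as a lower bound valid at the iterates. The term $\nu^2$ comes from the variance omitted there.

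The consensus rate of \cite{qrgt} follows with no further condition on $\alpha$.

\begin{corollary}
Under the conditions of Theorem~\ref{main},
\[
\min_{0\le k\le K}\E\|\tilde\bx_k\|_n^2\le\frac1{K+1}\Big(2\epsilon^2+\frac{B}{32L^2}\Big).
\]
\end{corollary}
\begin{proof}
Combine $D^2\le2\epsilon^2+X^2/8$ with $X^2\le B/(4L^2)$.
\end{proof}

If the conclusion of \cite[Lemma~3]{qrgt} is taken as the hypothesis in place of (\ref{upper}), the same two lemmas again give the rate.

\begin{proposition}
\label{literal}
Let Assumptions~\ref{network}--\ref{quant} hold with (\ref{upper}) replaced by
\begin{multline*}
\E f(\bar x_{k+1})\le\E\Big[f(\bar x_k)-\frac\alpha2\|g(\bar x_k)\|^2\\
+\frac{\alpha^2L}2\|\bar s_k\|^2+L\|\tilde\bx_k\|_n^2\Big].
\end{multline*}
If $\alpha\le(1-\sigma)^2/(16L)$, then $\alpha G^2\le4\Delta+\alpha\nu^2+152L\epsilon^2$ for every $K$. Hence (\ref{rate}) holds throughout the range (\ref{oldstep}).
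\end{proposition}
\begin{proof}
Summing the hypothesis gives $\alpha G^2\le2\Delta+L(Y^2+2D^2)$. By (\ref{mean}), $Y\le\alpha(G+T)$. Since $\alpha L\le\kappa\le\frac1{16}$, Eq.~(\ref{XY}) and the two lemmas give
\[
\begin{aligned}
X\le Y+2D&\le\alpha(G+\nu)+\tfrac1{16}X+3D\\
&\le\alpha(G+\nu)+3\epsilon+\tfrac14X .
\end{aligned}
\]
Thus $X^2\le\frac{16}3\alpha^2(G^2+\nu^2)+48\epsilon^2$, and
\[
Y^2+2D^2\le\tfrac32X^2+4\epsilon^2\le8\alpha^2(G^2+\nu^2)+76\epsilon^2 .
\]
Substitute this into the first inequality and use $8\alpha L\le\frac12$.
\end{proof}

\section{Examples}

This section concerns the scope of the assumptions. Nothing in it is used above.

\subsection{Unbiasedness Alone Is Not Enough}

Take a smooth compact hypersurface $\M\subset\mathbb{R}^4$ that contains the flat ball $\{(u,0):u\in\mathbb{R}^3,\ \|u\|\le3\}$. Let $n=2$ and $f_i(x)=\frac12\|x\|^2$, so that $g_i(x)=x$ on this ball. Start both agents at the same unit vector of the ball. Let $\Gamma_{i,k}=g_i(x_{i,k})+\xi_{i,k}$, where the $\xi_{i,k}$ are independent and uniform on the unit ball of $\mathbb{R}^3\times\{0\}$. This additive model of quantization is unbiased and has constant variance.

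\begin{proposition}
Let Assumption~\ref{network} hold and let $0<\alpha\le(1-\sigma)^2/4$. This example satisfies Assumptions~\ref{smooth} and~\ref{quant}(a) with $L=1$, but $K\min_{k\le K}\|g(\bar x_k)\|^2\to\infty$ in probability.
\end{proposition}
\begin{proof}
Suppose that for $j\le k$ the iterates lie in $\mathbb{R}^3\times\{0\}$, with $\|\bar x_j\|\le1$ and $\|\tilde\bx_j\|_n\le1$. Then they lie in the flat ball. For $j\le k$ we get $\|\tilde\bG_j\|_n\le2$, and so $\|\tilde\bs_j\|_n\le4/(1-\sigma)$. Therefore
\[
\|\tilde\bx_{k+1}\|_n\le\sigma+\frac{4\alpha}{1-\sigma}\le1,
\]
and $\bar x_{k+1}=(1-\alpha)\bar x_k-\alpha\bar\xi_k$ has norm at most $1$. By induction the iterates never leave the flat ball, where the stated assumptions hold.

Given the past and $\xi_{2,k}$, the point $\bar x_{k+1}$ is uniform on a three-dimensional ball of radius $\alpha/2$. Hence $\Pr(\|\bar x_{k+1}\|\le\rho)\le(2\rho/\alpha)^3$. For fixed $C>0$ and $K>C$, a union bound gives
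\[
\Pr\Big(\min_{k\le K}\|g(\bar x_k)\|^2\le\frac CK\Big)\le\frac{8C^{3/2}}{\alpha^3\sqrt K}\to0 .\qedhere
\]
\end{proof}

So (\ref{rate}), with $\E[\Gamma(\bar x_k)]=g(\bar x_k)$ as in \cite{qrgt}, is false if the Lipschitz hypothesis on $\Gamma$ is removed. The particular rounding rule displayed in \cite{qrgt} is discontinuous. Its unbiasedness and Lipschitz property are assumed there, and we do not claim that it has them.

\subsection{A Setting in Which All Assumptions Hold}
\label{met}

Let $\M$ be any smooth compact submanifold without boundary, and let each $f_i$ be $C^2$. Choose $\Omega>0$ so that the nearest-point map $\pi$ is smooth near $\M^\Omega$, and fix $\lambda>0$. Replace $f_i$ by a compactly supported $C^2$ function that equals $f_i\circ\pi+\lambda\dist(\cdot,\M)^2$ near $\M^\Omega$. This leaves problem (\ref{problem}) unchanged.

Let $g_i$ be the Euclidean gradient of the new function. These fields are bounded, have a global Lipschitz constant $L_0$, and equal $\grad f_i$ on $\M$. Because $\pi$ is constant along normal segments, on $\M^\Omega$ we have the landing form
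\begin{equation}
g(x)=v(x)+2\lambda(x-\pi(x)),\qquad v(x)\in T_{\pi(x)}\M .
\label{field}
\end{equation}

Let $\mathcal Q(u)$ round each entry of $u$, at random and without bias, to an adjacent point of the uniform grid with $2^N$ levels on $[-\|u\|_\infty,\|u\|_\infty]$. Here $\|u\|_\infty$ is the largest absolute entry and $\mathcal Q(0)=0$. Take $2^N-1\ge4\sqrt{dr}$, so that $\|\mathcal Q(u)-u\|\le\frac12\|u\|$ always. Set $\Gamma_{i,0}=g_i(x_{i,0})$ and
\[
\Gamma_{i,k+1}=\Gamma_{i,k}+\mathcal Q\big(g_i(x_{i,k+1})-\Gamma_{i,k}\big).
\]

\begin{proposition}
Under Assumption~\ref{network}, these choices satisfy Assumptions~\ref{smooth} and~\ref{quant} with $L=3L_0$ for every $\alpha>0$. If the agents start at a common point of $\M$ and $\alpha$ is small enough, all iterates stay in $\M^\Omega$.
\end{proposition}
\begin{proof}
Assumption~\ref{smooth} holds on all of $\mathbb{R}^{d\times r}$, and Assumption~\ref{quant}(a) holds by construction. The errors $\xi_{i,k}=\Gamma_{i,k}-g_i(x_{i,k})$ vanish at $k=0$ and obey
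\begin{equation}
\|\xi_{i,k+1}\|\le\tfrac12\|\xi_{i,k}\|+\tfrac12\|g_i(x_{i,k+1})-g_i(x_{i,k})\| .
\label{xi}
\end{equation}
They are therefore bounded, and $\sum_{k=0}^{K+1}\E\|\bxi_k\|_n^2\le L_0^2X^2$ by the triangle inequality. The increments of $\bG_k$ thus have $L^2$ norm at most $L_0X+2L_0X$, which is Assumption~\ref{quant}(b).

In the rest of the proof, constants are deterministic and independent of $k$ and $\alpha$. Since $\bG_k$ is bounded, (\ref{alg}) gives in turn $\tilde\bs_k=\mathcal{O}(1)$, $\tilde\bx_k=\mathcal{O}(\alpha)$ and $\bx_{k+1}-\bx_k=\mathcal{O}(\alpha)$. Then (\ref{xi}) gives $\bxi_k=\mathcal{O}(\alpha)$, so $\bar\Gamma_k=g(\bar x_k)+\mathcal{O}(\alpha)$. If $\bar x_k\in\M^\Omega$ and $p=\pi(\bar x_k)$, then (\ref{mean}) and (\ref{field}) yield
\[
\bar x_{k+1}=p-\alpha v(\bar x_k)+(1-2\alpha\lambda)(\bar x_k-p)+\mathcal{O}(\alpha^2).
\]
By compactness, a tangent step of length $\mathcal{O}(\alpha)$ from $p$ ends within $\mathcal{O}(\alpha^2)$ of $\M$. So for $2\alpha\lambda\le1$ and some constant $C$,
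\[
\dist(\bar x_{k+1},\M)\le(1-2\alpha\lambda)\dist(\bar x_k,\M)+C\alpha^2 .
\]
Once $C\alpha/(2\lambda)\le\Omega/2$, induction gives $\dist(\bar x_k,\M)\le C\alpha/(2\lambda)$ for all $k$. The claim follows because $\tilde\bx_k=\mathcal{O}(\alpha)$.
\end{proof}

This construction evaluates $\pi$, so we make no claim about its computational cost.

\section{Conclusion}

The $\mathcal{O}(1/(\alpha K))$ rate of Q-RGT follows from two bounds that hold for every step size and one summed descent inequality. Measuring both errors against the movement of all the agents removes the stability analysis, reduces three step-size conditions to a single weaker one, and accounts for the quantization variance.

\begin{thebibliography}{99}

\bibitem{qrgt}
J.~Chen, L.~Liu, T.~Zhu, Y.~Liu, G.~Dai, Y.~Jiang, and I.~W. Tsang, ``Decentralized optimization on compact submanifolds by quantized Riemannian gradient tracking,'' arXiv:2506.07351, 2025.

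\bibitem{xu15}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{IEEE Conference on Decision and Control}, 2015, pp. 2055--2060.

\bibitem{xu18}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Convergence of asynchronous distributed gradient methods over stochastic networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~2, 2018.

\bibitem{next}
P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Transactions on Signal and Information Processing over Networks}, vol.~2, no.~2, pp. 120--136, 2016.

\bibitem{diging}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~4, pp. 2597--2633, 2017.

\bibitem{quli}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~5, no.~3, pp. 1245--1260, 2018.

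\bibitem{koloskova}
A.~Koloskova, T.~Lin, and S.~U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{suda}
S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' arXiv:2110.09993, 2021.

\bibitem{onestep}
S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{landing}
P.~Ablin and G.~Peyr\'e, ``Fast and accurate optimization on the orthogonal manifold without retraction,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2022, pp. 5636--5657.

\bibitem{sun}
Y.~Sun, S.~Chen, A.~Garcia, and S.~Shahrampour, ``Retraction-free decentralized non-convex optimization with orthogonal constraints,'' arXiv:2405.11590, 2024.

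\bibitem{rfextra}
S.~Li and J.~Hu, ``A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold,'' arXiv:2604.23754, 2026.

\bibitem{dissolve}
N.~Xiao, X.~Liu, and K.-C. Toh, ``Dissolving constraints for Riemannian optimization,'' arXiv:2203.10319, 2022.

\bibitem{proxpda}
M.~Hong, D.~Hajinezhad, and M.-M. Zhao, ``Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks,'' in \emph{International Conference on Machine Learning}, 2017.

\bibitem{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{International Conference on Machine Learning}, 2021.

\bibitem{ef21}
P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

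\bibitem{diana}
K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.

\end{thebibliography}

\end{document}
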